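# THE EXACT PRICE OF TAIL PROTECTION WITHOUT A BASELINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile-anchored source transfer keeps the combined-ratio supremum distance (CRSD) of an aggregate forecast within any chosen radius of that of one distinguished baseline. We ask what can be guaranteed when no forecast is distinguished. Suppose that an aggregation rule is invariant under a group of permutations of its inputs whose smallest orbit has $2m$ or $2m+1$ members. Among rules that retain an exceedance probability shared by all inputs, the smallest worst-case CRSD on tail-calibrated inputs is exactly $m/(2m+2)$. Without that restriction, and for exceedance probabilities up to $2/3$, it is exactly $m/(3m+2)$. Recalibrated medians attain both values with pathwise guarantees. The lower bounds cover arbitrary functions of the input distributions, and they hold even when every input is ideal.

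## 1 INTRODUCTION

Pooling two tail-calibrated forecasts can destroy their calibration. In Example 2.1, both inputs have vanishing CRSD and their average has CRSD $1/2$. Anonymous (2026) prevents such damage by quantile-anchored source transfer (QAST), which confines the aggregate to a class built around one baseline. Every sequence of forecasts from that class has CRSD within a chosen radius of the baseline's, whatever the outcomes. The accompanying case study has two credible baselines and uses them one at a time. We ask whether they could be given equal standing, and more generally what protection is possible without singling out a forecast.

We consider a weak requirement: the aggregate should have small CRSD whenever *all* inputs have vanishing CRSD. We call the resulting worst-case error the *radius* of a rule. Equal standing is expressed by a permutation group whose orbits are families of interchangeable inputs. A baseline is a family of size one.

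Our main contribution is the optimal radius for every such group (Theorem 4.2). It depends only on the size $s$ of the smallest family. For rules that retain an agreed exceedance probability, it equals

$$\delta_s=\frac{m}{2m+2},\qquad m=\lfloor s/2\rfloor. \tag{1}$$

The radius thus jumps from $0$ to $1/4$ when one baseline is replaced by two of equal standing. A third costs nothing more, and larger families of sources cannot lower the cost. A rule that may overstate the exceedance probability achieves $\delta_s/(1+\delta_s)$ and no less.

The lower bound has two parts. We first determine how close to uniform a symmetric statistic of arbitrarily dependent uniform variables can be. A forecasting rule is more powerful than such a statistic, because it sees whole distributions. It could, for example, hash them to select a different baseline at each date. We use Ramsey's theorem to construct ideal forecasts on which this additional power is useless.

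### 1.1 Related work

Allen et al. (2025) introduce the combined ratio, and Wessel et al. (2026) and Shahroudi & Kull (2026) use data to improve tail calibration. Hora (2004) and Gneiting & Ranjan (2013) show that linear pooling loses calibration. The latter also study nonlinear families whose parameters are fitted to the outcome law. Hora et al. (2013) study the median of distribution functions as an alternative. We optimize over all symmetric rules, with one rule serving every law. Robust aggregation has mainly been studied for regret or decision value (Arieli et al., 2018; Guo et al., 2026; Song et al., 2026).

The closest mathematical work concerns merging dependent p-values. Our upper bound uses the order-statistic inequality of Rüger (1978) in both directions. Our dual certificates are of the kind used by Vovk et al. (2022) to describe admissible merging functions. That theory bounds rejection probabilities from above, whereas calibration requires bounds on both sides at all levels together.

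One case of our auxiliary Theorem 4.1 follows from earlier combinatorics. By Alon et al. (1986), every two-coloring of a large complete $K$-uniform hypergraph has a monochromatic matching covering a fraction $K/(K+1)-o(1)$ of the vertices. For fully symmetric statistics this gives an error of at least $(K-1)/(2K+2)$, which equals $\delta_K$ for odd $K$ and falls short for even $K$. Our argument gives the sharp value for both parities and every group. The use of Ramsey's theorem to make an arbitrary procedure depend only on order follows Yao (1981) and Moran et al. (1985).

## 2 RULES AND THEIR RADIUS

**Forecasts.** Fix a threshold $v\ge0$ and $\bar p\in(0,1]$.

**Assumption 2.1 (Forecasts and inputs).** *A forecast is a cumulative distribution function (CDF) $F$ on $[0,\infty)$ that is continuous on $(v,\infty)$ and has $p(F)=1-F(v)>0$. An input is a forecast with $p(F)\le\bar p$.*

The excess CDF is $E_F(x)=\{F(v+x)-F(v)\}/p(F)$. A *rule* is any map $\Phi$ from $K$-tuples of inputs to forecasts, with no continuity, monotonicity or measurability assumed. We write $F_A=\Phi(F_1,\dots,F_K)$. The rule is *occurrence-preserving* if $p(F_A)=p$ whenever every input has exceedance probability $p$. Linear pools and QAST have this property.

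Let $\Gamma$ be a group of permutations of $[K]=\{1,\dots,K\}$. A function of $K$ arguments is *$\Gamma$-symmetric* if permuting its arguments by any element of $\Gamma$ leaves it unchanged. The orbits of $\Gamma$ are the *families*. Throughout, $s$ is the smallest family size and $m,\delta_s$ are as in (1).

**Paths.** A path is a finite sequence $(F_{1t},\dots,F_{Kt},Y_t)_{t\le T}$. For $i\in[K]\cup\{A\}$ and $Y_t>v$, the excess probability integral transform (PIT) is $Z_{it}=E_{F_{it}}(Y_t-v)$. Put

$$A_i(q)=\sum_{t\le T}\mathbf 1\{Y_t>v,\ Z_{it}\le q\},\qquad D_i=\sum_{t\le T}p(F_{it}),\qquad \widehat C_i=\sup_{q\in[0,1]}\left|\frac{A_i(q)}{D_i}-q\right|.$$

The last quantity is the CRSD. The radius of $\Phi$ is

$$\rho(\Phi)=\lim_{\eta\downarrow0}\ \sup\Big\{\widehat C_A:\ \text{paths with }\max_{k\in[K]}\widehat C_k\le\eta\Big\}.$$

**Ideal inputs.** An *ideal model* is a joint law of $(F_1,\dots,F_K,Y)$ in which the inputs take finitely many values and, for each $k$, the conditional law of $Y$ given $F_k$ is $F_k$. The population CRSD is

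$$C_i=\sup_{q\in[0,1]}\left|\frac{\mathbb P(Y>v,\ Z_i\le q)}{\mathbb E\,p(F_i)}-q\right|,$$

and it vanishes for every input. Let $\rho^\circ(\Phi)$ be the supremum of $C_A$ over ideal models. Under independent sampling from such a model, the Glivenko–Cantelli theorem and the strong law give $\widehat C_i\to C_i$ almost surely. Hence

$$\rho^\circ(\Phi)\le\rho(\Phi). \tag{2}$$

*Example 2.1 (Averaging two calibrated tails).* Let two inputs always report the same exceedance probability $p$, where $1/p$ is an integer. Take $N/p$ dates with $N$ exceedances, and let the excess PITs at the $j$th exceedance be $j/(N+1)$ and $1-j/(N+1)$. Both inputs have CRSD $1/(N+1)$. Their average has every excess PIT equal to $1/2$, so its CRSD is $1/2$.

## 3 RECALIBRATED MEDIANS AND PATHWISE PROTECTION

### 3.1 The construction

Fix a family $O$ of size $s$ and put $r=\lceil s/2\rceil$. For $c\in[0,1]$, define

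$$L(c)=\max\Big\{0,\frac{sc-r+1}{s-r+1}\Big\},\qquad U(c)=\min\Big\{1,\frac{sc}{r}\Big\},$$

$$\varphi_1(c)=\frac{L(c)+U(c)}2,\qquad \varphi_2(c)=(1-c)\varphi_1(c)+c\{L(c)+\delta_s\}.$$

Both transforms are continuous and strictly increasing from zero, with $\varphi_1(1)=1$ and $\varphi_2(1)=1+\delta_s$ (Lemma A.1).

Let $E_{(r)}(x)$ be the $r$th smallest of the values $E_{F_k}(x)$, $k\in O$, and let $p_O$ be the mean of $p(F_k)$ over $O$. For $i=1,2$, the rule $\Phi_i$ assigns probability

$$p_O\,\varphi_i\big(E_{(r)}(x)\big)$$

to $(v,v+x]$. It distributes the remaining mass over $[0,v]$ in proportion to the equally weighted pool of the family.

Both rules are $\Gamma$-symmetric, and $\Phi_1$ is occurrence-preserving. We use $\Phi_2$ only when $\bar p\le2/3$, which ensures that $p_O\varphi_2(1)<1$.

### 3.2 A pathwise bound

**Theorem 3.1 (Protection without a baseline).** *On every path, the rule $\Phi_i$ satisfies*

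$$\widehat C_A\le\frac{\delta_s+3\max_{k\in O}\widehat C_k}{\varphi_i(1)}.$$

*Proof sketch.* The aggregate PIT lies below a given level exactly when at least $r$ input PITs lie below a corresponding level $c$. Counting places the normalized frequency of this event between $L(c)$ and $U(c)$, up to the input errors. Each transform stays within $\delta_s$ of both bounds. Appendix A has the details. □

## 4 OPTIMALITY

### 4.1 Symmetric statistics of dependent uniforms

A *coupling* is a probability law on $[n]^K$ with uniform marginals.

**Theorem 4.1 (Distance from uniformity).** *Let $z:[n]^K\to\mathbb R$ be $\Gamma$-symmetric. If $|\pi(z\le x)-x|\le\delta$ for every coupling $\pi$ and every $x\in[0,1]$, then $\delta\ge\delta_s$.*

*Proof sketch.* Duality gives additive functions $f$ and $g$ that dominate the indicators of $\{z\le x\}$ and $\{z>x\}$. We follow the minimizers of $\theta f+(1-\theta)g$ along a curve in the $(x,\theta)$ plane. Somewhere on the curve, one minimizer has $f\ge1$ and another has $g\ge1$. Passing between them forces a jump, which symmetry repeats at least $2m$ times. This bounds the jump and hence $1-2\delta$. Appendix B contains the proof. □

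Varying the level matters. At $c=r/(s+1)$ we have $L(c)=1/(s+1)$ and $U(c)=s/(s+1)$, so the level $x=1/2$ alone can be protected with error $(s-1)/(2s+2)$. For $s=2$ this is $1/6$, whereas protecting all levels costs $1/4$.

**Corollary 4.1 (Two-sided merging of p-values).** *Let $z:[0,1]^K\to\mathbb R$ range over nondecreasing, Borel, $\Gamma$-symmetric functions, and let $V$ range over random vectors with standard uniform marginals. Then*

$$\min_z\ \sup_V\ \sup_{x\in[0,1]}\big|\mathbb P\{z(V)\le x\}-x\big|=\delta_s.$$

### 4.2 Arbitrary rules and ideal inputs

**Theorem 4.2 (Exact price of symmetry).** *The following hold for every $K$ and $\Gamma$.*

*(a) Over occurrence-preserving $\Gamma$-symmetric rules,*

$$\min_\Phi\rho(\Phi)=\min_\Phi\rho^\circ(\Phi)=\frac{m}{2m+2}.$$

*(b) Every $\Gamma$-symmetric rule has $\rho^\circ(\Phi)\ge m/(3m+2)$. If $\bar p\le2/3$, then over all $\Gamma$-symmetric rules,*

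$$\min_\Phi\rho(\Phi)=\min_\Phi\rho^\circ(\Phi)=\frac{m}{3m+2}.$$

*The minima are attained by $\Phi_1$ and $\Phi_2$, respectively.*

*Proof sketch.* Divide the tail into infinitely many blocks. Ramsey's theorem gives a subsequence of blocks on which the rule responds to sliding-window forecasts almost independently of their common position. Choosing that position uniformly from a long range makes the forecasts nearly ideal for any coupling of the outcome's ranks. A small correction makes them exactly ideal. The rule then acts as a statistic to which Theorem 4.1 applies. Appendix C contains the proof. □

The lower bounds use only inputs whose excess laws have positive densities on $(0,1)$, so each input would be an admissible QAST baseline. In part (a), all inputs may share any prescribed exceedance probability. Taking $v=0$ and that probability equal to one gives the same result for ordinary probabilistic calibration in Kolmogorov distance.

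## 5 CONSEQUENCES FOR PROTECTED CLASSES

QAST protects a whole class of forecasts, so that any learning algorithm may choose within it. Our lower bounds apply to every guarantee of this form.

**Corollary 5.1 (Symmetric protected classes).** *Let $\mathcal S(F_1,\dots,F_K)$ be a nonempty set of forecasts that depends $\Gamma$-symmetrically on the inputs. Suppose that, for some finite $\lambda\ge0$, every sequence of choices from these sets satisfies $\widehat C_A\le\delta+\lambda\max_k\widehat C_k$ on every path. Then $\delta\ge m/(3m+2)$. If all members retain an exceedance probability shared by the inputs, then $\delta\ge m/(2m+2)$.*

*Proof.* Choose one member of $\mathcal S$ for each $\Gamma$-orbit of input tuples. This defines a $\Gamma$-symmetric rule of radius at most $\delta$, and Theorem 4.2 applies. □

The precipitation study of Anonymous (2026) uses radius $0.05$, two alternative baselines, and five families of eight regional models. Table 1 gives the optimal radius for several ways of organizing those forecasts. Only the first permits a radius of $0.05$.

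Table 1: Optimal radii. The last column assumes $\bar p\le2/3$.

| Families of interchangeable inputs | $s$ | Occurrence-preserving | Unrestricted |
|---|---|---|---|
| One baseline and five families of eight | 1 | $0$ | $0$ |
| A pair of baselines and five families of eight | 2 | $1/4$ | $1/5$ |
| Five families of eight | 8 | $2/5$ | $2/7$ |
| One family of forty | 40 | $10/21$ | $10/31$ |

## 6 DISCUSSION

A distinguished baseline is necessary for tight class-level protection: a radius below $1/5$ requires some input to be fixed by every symmetry of the class. The gap between the two constants also exposes a feature of CRSD. Overstating the exceedance probability shrinks the severity error, and the unrestricted optimum $\Phi_2$ overstates it by the factor $1+\delta_s$.

The lower bounds concern fixed deterministic rules, and classes protected under every selection. They do not restrict an individual algorithm that uses past outcomes or external randomness. Selecting an input by an independent fair draw, for instance, is calibrated on average. The rules $\Phi_i$ optimize only worst-case calibration, and for $s\ge2$ they alter even identical inputs. We leave open the optimal radius among rules that return identical inputs unchanged.

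## APPENDIX

Appendix A proves the pathwise bound, Appendix B treats symmetric statistics, and Appendix C reduces arbitrary rules to such statistics.

## A PROOF OF THEOREM 3.1

**Lemma A.1 (The transforms).** *Each $\varphi_i$ is continuous and strictly increasing, with $\varphi_i(0)=0$, $\varphi_1(1)=1$ and $\varphi_2(1)=1+\delta_s$. Moreover, $U-\delta_s\le\varphi_i\le L+\delta_s$.*

*Proof.* Continuity and the endpoint values are immediate. The function $U-L$ is piecewise linear and vanishes at $0$ and $1$. Its values at the breakpoints $(r-1)/s$ and $r/s$ are $(r-1)/r$ and $(s-r)/(s-r+1)$. Since $r-1\le m=s-r$, we have $0\le U-L\le2\delta_s$. Thus $\varphi_1$ and $L+\delta_s$ both lie in $[U-\delta_s,L+\delta_s]$, and so does their convex combination $\varphi_2$.

The function $U$ increases strictly on $[0,r/s]$, and $L$ increases strictly on $[(r-1)/s,1]$. Hence $\varphi_1$ increases strictly. For $c<c'$, the inequality $L+\delta_s\ge\varphi_1$ gives

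$$\varphi_2(c')\ge(1-c)\varphi_1(c')+c\{L(c')+\delta_s\}>\varphi_2(c).\qquad\square$$

*Proof of Theorem 3.1.* Put $D=s^{-1}\sum_{k\in O}D_k$ and $e=\max_{k\in O}\widehat C_k$, and let $N$ be the number of exceedances. Then $D_A=\varphi_i(1)D$. Because $A_k(1)=N$, the definition of CRSD gives

$$\Big|\sum_{k\in O}A_k(c)-scD\Big|\le seD,\qquad |N-D|\le eD.$$

Write any $q\in[0,1]$ as $\varphi_i(c)/\varphi_i(1)$. Then $B=A_A(q)$ counts the exceedances at which at least $r$ of the family's PITs are at most $c$. Consequently

$$rB\le\sum_{k\in O}A_k(c)\le sB+(r-1)(N-B),\qquad 0\le B\le N. \tag{3}$$

Since $s/r\le2$ and $(s+r-1)/(s-r+1)\le3$, these inequalities imply

$$L(c)-3e\le B/D\le U(c)+2e.$$

Lemma A.1 gives $|B/D-\varphi_i(c)|\le\delta_s+3e$. Dividing by $\varphi_i(1)$ completes the proof. □

## B PROOFS FOR SYMMETRIC STATISTICS

Call $f:[n]^K\to\mathbb R$ *additive* if $f(u)=\sum_kf_k(u_k)$, where $f_k=f_{k'}$ whenever $k$ and $k'$ belong to the same family. Write $\bar f$ for its mean over $[n]^K$. Call $u$ *aligned* if its coordinates are constant on each family. An additive function can be minimized coordinate by coordinate, so it has an aligned minimizer.

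**Lemma B.1 (Certificates).** *For every $\Gamma$-invariant set $B\subseteq[n]^K$, there is an additive $f\ge\mathbf 1_B$ with $\bar f=\max_\pi\pi(B)$, where the maximum is over couplings.*

*Proof.* Linear programming duality gives functions $f_k$ with $\sum_kf_k(u_k)\ge\mathbf 1_B(u)$ whose means sum to $\max_\pi\pi(B)$. Replace $f_k$ by $|\Gamma|^{-1}\sum_{\sigma\in\Gamma}f_{\sigma(k)}$. This preserves the sum of the means, and it preserves the inequality because $B$ is invariant. □

**Lemma B.2 (A repeated jump).** *Let $f,g\ge0$ be additive, with $\max(f,g)\ge1$ everywhere. For $\theta\in[0,1]$, put $H=\theta f+(1-\theta)g$ and $\gamma=1-\min H$. If $H$ has aligned minimizers $u,u'$ with $g(u)\ge1$ and $f(u')\ge1$, then*

$$(m+1)\gamma\le\max(\theta,1-\theta).$$

*Proof.* We may assume $\gamma>0$. Put $X=\theta f$. At any minimizer, $(1-\theta)g=1-\gamma-X$, so $0\le X\le1-\gamma$. At such a point, $f\ge1$ implies $X\ge\theta$, and $g\ge1$ implies $X\le\theta-\gamma$. Thus $X$ takes no value in $(\theta-\gamma,\theta)$ on minimizers.

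Move from $u$ to $u'$ by replacing one coordinate at a time, completing each family before starting the next. Every point visited minimizes $H$, because each of its coordinates minimizes the corresponding summand. Some step therefore takes $X$ from at most $\theta-\gamma$ to at least $\theta$. Let $\Delta\ge\gamma$ be its increment.

Since $u$ and $u'$ are aligned, every step in the same family has increment $\Delta$. That family has at least $2m$ members, so at least $m$ of its steps precede the jump or at least $m$ follow it. In the first case, $0\le\theta-\gamma-m\Delta$, which gives $(m+1)\gamma\le\theta$. In the second, $\theta+m\Delta\le1-\gamma$, which gives $(m+1)\gamma\le1-\theta$. □

*Proof of Theorem 4.1.* We may assume $\delta<1/2$. Choose an integer $J$ so large that $\delta'=\delta+1/J<1/2$, and put $\varepsilon=1-2\delta'$.

*Continuous certificates.* For each grid point $y\in\{0,1/J,\dots,1\}$, Lemma B.1 gives additive functions $f_y\ge\mathbf 1\{z\le y\}$ and $g_y\ge\mathbf 1\{z>y\}$ with $\bar f_y\le y+\delta$ and $\bar g_y\le1-y+\delta$. Extend both families to $y\in[0,1]$ by linear interpolation.

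For $x\in[\delta',1-\delta']$, set $f^x=f_{x+1/J}$ and $g^x=g_{x-1/J}$. The first is a convex combination of certificates at grid points at least $x$, and the second of certificates at grid points at most $x$. Hence $f^x\ge\mathbf 1\{z\le x\}$ and $g^x\ge\mathbf 1\{z>x\}$. In particular, both are nonnegative and $\max(f^x,g^x)\ge1$.

Let $H=\theta f^x+(1-\theta)g^x$. Bounding its minimum by its mean gives

$$\gamma(x,\theta):=1-\min H\ge\theta(1-\delta'-x)+(1-\theta)(x-\delta'). \tag{4}$$

*A connected curve.* Consider the polygonal curve

$$(x,\theta):\quad(1-\delta',0)\to(1-\delta',\tfrac12)\to(\delta',\tfrac12)\to(\delta',1).$$

On each of its three segments, the right side of (4) equals $\varepsilon\max(\theta,1-\theta)$.

Let $P$ be the set of points on the curve where some aligned minimizer of $H$ has $f^x\ge1$. Define $Q$ in the same way using $g^x\ge1$. These sets cover the curve. They are closed, since there are finitely many aligned points and the certificates are continuous in $x$.

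At the initial point, $H=g^x$ has minimum at most $1-\varepsilon$, so that point belongs to $P$. Likewise, the final point belongs to $Q$. By connectedness, some point belongs to both sets. There Lemma B.2 and (4) give $(m+1)\varepsilon\le1$, that is, $\delta'\ge\delta_s$. Let $J\to\infty$. □

*Proof of Corollary 4.1.* Let $V_{(r)}$ be the $r$th smallest coordinate of $V$ in $O$. The counting inequality (3), taken in expectation, gives $L(c)\le\mathbb P(V_{(r)}\le c)\le U(c)$. By Lemma A.1, $\varphi_1(V_{(r)})$ has error at most $\delta_s$.

Conversely, let $z$ have error $\delta$. Draw $u$ from a coupling and, independently, $\tau$ uniformly from $(0,1)$. The vectors with coordinates $V_k=(u_k-\tau)/n$ and $V'_k=((u_k+\tau)/n)\bmod1$ have uniform marginals. They satisfy $V\le u/n\le V'$ with probability at least $1-K/n$. By monotonicity, $u\mapsto z(u/n)$ satisfies the hypothesis of Theorem 4.1 with error $\delta+K/n$. Let $n\to\infty$. □

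## C PROOF OF THEOREM 4.2

Theorem 3.1 and (2) give the upper bounds, since $\delta_s/(1+\delta_s)=m/(3m+2)$. For the lower bounds, fix a $\Gamma$-symmetric rule $\Phi$ and write $\rho=\rho^\circ(\Phi)$. We may assume $\rho\le1/2$.

Fix $n\ge2$ and $p\in(0,\bar p]$, and put $\varepsilon_n=(2K+1)/n$. For part (b), also require $p\le1/n$.

### C.1 A homogeneous sequence of blocks

Let $I_j=(1-1/j,\,1-1/(j+1)]$ for $j\ge1$. The *block law* $\Lambda_j$ is the mixture of the uniform law on $I_j$, with weight $1-1/n$, and the uniform law on $(0,1)$, with weight $1/n$. For a finite nonempty $S\subset\mathbb N$, let $F_S$ have mass $1-p$ at zero, exceedance probability $p$, and excess law $|S|^{-1}\sum_{j\in S}\Lambda_j$.

For $X=\{x_1<\dots<x_{2n}\}\subset\mathbb N$ and $u\in[n]^K$, define the windows

$$S_k=\{x_{n+1-u_k},\dots,x_{2n+1-u_k}\}.$$

Each has $n+1$ elements, among which $x_n$ has rank $u_k$ and $x_{n+1}$ has rank $u_k+1$. Let $\zeta_X(u)$ be the excess CDF of $\Phi(F_{S_1},\dots,F_{S_K})$ evaluated at the right endpoint of $I_{x_n}$.

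Color $X$ by the function $u\mapsto\lceil n\zeta_X(u)\rceil/n$. There are finitely many colors. Ramsey's theorem (Ramsey, 1930) states that any finite coloring of the $2n$-element subsets of $\mathbb N$ is constant on the $2n$-element subsets of some infinite set. Restrict attention to such a set and renumber its blocks $1,2,\dots$ in increasing order.

Let $z:[n]^K\to[0,1]$ be the common color, which is $\Gamma$-symmetric. For the inputs determined by $(X,u)$, monotonicity of the aggregate CDF gives

$$Y-v\in I_{x_n}\ \Rightarrow\ Z_A\le z(u),\qquad Y-v\in I_{x_{n+1}}\ \Rightarrow\ Z_A>z(u)-1/n. \tag{5}$$

### C.2 Exactly ideal models

Write $W_a=\{a,\dots,a+n\}$ for $1\le a\le n^2+n-1$.

**Lemma C.1 (Realizing a coupling).** *For each coupling $\pi$ and $i\in\{0,1\}$, there is a finitely supported law $\nu$ of $(S_1,\dots,S_K,j)$ with the following properties.*

1. *For every $k$, the index $j$ is uniform on $S_k$ given $S_k$.*
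2. *All $S_k$ have the same law $\mu$, which is within total variation distance $2K/n$ of the uniform law on the windows $W_a$.*
3. *The law $\nu$ has a mixture component of weight at least $1-2K/n$ in which $u\sim\pi$, the sets are determined by some $(X,u)$, and $j=x_{n+i}$.*

*Proof.* For each $t\in\{0,\dots,n^2-1\}$ and each $u$, take $X=\{t+1,\dots,t+2n\}$ and assign weight $\pi(u)$ to the point

$$S_k=W_{t+n+1-u_k}\quad(k\in[K]),\qquad j=t+n+i.$$

The total weight is $n^2$.

For fixed $k$, the pair $(S_k,j)$ determines $(t,u_k)$. There are $(n^2+n-1)(n+1)=n^3+2n^2-1$ pairs $(W_a,j)$ with $j\in W_a$. Exactly $n^3$ of them have weight $1/n$, and the rest have weight zero. The missing pairs are the same for every $k$.

For each $k$ and each missing pair $(W_a,j)$, add weight $1/n$ at the point with index $j$, $S_k=W_a$, and $S_{k'}=\{j\}$ for all $k'\ne k$. The added weight is less than $2Kn$. Normalize to obtain $\nu$.

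For every $k$, all pairs $(W_a,j)$ with $j\in W_a$ now have equal weight, and a singleton $S_k$ always equals $\{j\}$. This proves property 1. The added points treat all $k$ alike, account for all singletons, and have probability less than $2K/n$. This proves properties 2 and 3. □

Define a model $M(\pi,i)$ with inputs $F_{S_1},\dots,F_{S_K}$ as follows.

- With probability $p$, draw $(S_1,\dots,S_K,j)\sim\nu$ and then $Y-v\sim\Lambda_j$.
- Otherwise, set $Y=0$, draw $S\sim\mu$, and let every $S_k$ equal $S$.

By property 2, each $S_k$ is independent of the exceedance event. By property 1, the conditional law of $Y$ given $S_k$ is then $F_{S_k}$. Hence the model is ideal. For the same reasons, so is the variant $M'(\pi,i)$ in which the sets are drawn from $\nu$ in both cases.

In any ideal model with $\mathbb P(Y>v)=p$, write $G(q)=\mathbb P(Z_A\le q\mid Y>v)$ and $d_*=\mathbb E\,p(F_A)/p$. The bound $C_A\le\rho$ and its case $q=1$ give

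$$|G(q)-d_*q|\le d_*\rho\quad(0\le q\le1),\qquad d_*\le\frac1{1-\rho}\le2. \tag{6}$$

Let $G_i$ and $d_i$ denote these quantities in $M(\pi,i)$.

**Lemma C.2 (A common denominator).** *There is a number $d\in(0,1/(1-\rho)]$, independent of $\pi$ and $i$, such that $|d_i-d|\le2\varepsilon_n$. For an occurrence-preserving rule, $d=1$.*

*Proof.* For an occurrence-preserving rule, every $d_i$ equals one. Otherwise we are in part (b), so $p\le1/n$.

Put $w(S)=p(\Phi(F_S,\dots,F_S))/p$. The model in which all inputs equal $F_S$ and $Y\sim F_S$ is ideal, so (6) gives $0<w(S)\le1/(1-\rho)\le2$. Let $d$ be the mean of $w$ over the windows $W_a$. Property 2 gives $|\mathbb E_\mu w-d|\le4K/n$. By construction,

$$d_i=(1-p)\,\mathbb E_\mu w+\mathbb E_\nu\,p(F_A).$$

Applying (6) to $M'(\pi,i)$ shows that $0\le\mathbb E_\nu\,p(F_A)\le2p$. Also $0\le p\,\mathbb E_\mu w\le2p$. Therefore $|d_i-d|\le4K/n+2p\le2\varepsilon_n$. □

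### C.3 Completion of the proof

Condition on an exceedance in $M(\pi,i)$. With probability at least $1-\varepsilon_n$, the sets come from the component in property 3 and the excess comes from the component of $\Lambda_j$ on $I_j$. Given this event, $u\sim\pi$. By (5), for $q\in[0,1]$,

$$G_1(q-1/n)-\varepsilon_n\le\pi(z\le q)\le G_0(q)+\varepsilon_n,$$

where $G_1$ vanishes at negative arguments.

By (6), $G_0(q)\le d_0(q+\rho)$ and $G_1(q-1/n)\ge d_1(q-1/n-\rho)$. The second bound also holds for $q<1/n$, when its right side is negative. We now use Lemma C.2 together with $q+\rho\le3/2$, $|q-\rho|\le1$ and $d_1/n\le\varepsilon_n$ to obtain

$$|\pi(z\le q)-dq|\le d\rho+4\varepsilon_n.$$

Thus, for every coupling $\pi$, the $\Gamma$-symmetric function $z'=d\cdot z$ satisfies

$$|\pi(z'\le x)-x|\le d\rho+4\varepsilon_n\qquad(0\le x\le d).$$

If $d<x\le1$, then $\pi(z'\le x)=\pi(z'\le d)=1$, and the error at $x$ is smaller than the error at $d$. The bound therefore holds on all of $[0,1]$, and Theorem 4.1 gives

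$$\delta_s\le d\rho+4\varepsilon_n.$$

For an occurrence-preserving rule, $d=1$, and letting $n\to\infty$ yields $\rho\ge\delta_s$. For a general rule, $d\le1/(1-\rho)$, and the same limit yields $\rho/(1-\rho)\ge\delta_s$. This is equivalent to $\rho\ge\delta_s/(1+\delta_s)=m/(3m+2)$. □
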